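\documentclass{amsproc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Per}{\operatorname{Per}}

\begin{document}

\title[The small-window limit of local intensity fitting]{The small-window limit of local intensity fitting: surface tension, zigzags and a sharp threshold for phantom contours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The local intensity fitting model is designed to segment an image while ignoring smooth changes of brightness. We determine what it does to a smooth gray or color image as the fitting window shrinks. The answer depends on one explicit local contrast $b(x)$. If $b<1$ everywhere, the energy $\Gamma$-converges to an anisotropic perimeter, given in closed form, whose isolated local minimizers are limits of fixed points of the iterative convolution thresholding method. Wherever $b>1$, minimizers fill the image with contours of diverging length. For gray images these contours follow the level lines. The proofs rest on a sharp planar inequality for Gaussian smoothings of indicator functions, which fails in high dimensions.
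\end{abstract}

\maketitle

\section{Introduction}

Segmentation under uneven illumination is a standard interface related optimization problem. Localized active contours \cite{LT} and the local intensity fitting (LIF) model \cite{Li} treat it by comparing the image with local averages instead of global ones. The LIF energy can be minimized by level set methods \cite{Li} or by the iterative convolution thresholding method (ICTM) \cite{WW}, which uses indicator functions and approximates the perimeter as in \cite{EO}. Wang, Zeng and Zhang \cite{WZZ} gave conditions under which the discretized ICTM converges to a local minimizer, with the LIF model as one of their applications.

The model is as follows. Let $\Omega=\R^2/\mathbb Z^2$, let $I:\Omega\to\R^d$ be an image with $d$ channels, and let $G_t(x)=(4\pi t)^{-1}e^{-|x|^2/4t}$. The phases are $u_1=u$ and $u_2=1-u$, where $u$ lies in the relaxed admissible set $\mathcal U=L^1(\Omega;[0,1])$. The energy is
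\begin{equation}\label{LIF}
\mathcal E(u,\theta)=2\lambda P_\tau(u)+\mu\sum_{i=1}^2\int_\Omega\int_{\R^2}G_\sigma(x-y)u_i(y)|\theta_i(x)-I(y)|^2\,dy\,dx ,
\end{equation}
where $P_\tau(u)=\sqrt{\pi/\tau}\int_\Omega u\,G_\tau*(1-u)$. We include the exact perimeter as the case $\tau=0$, with $P_0(1_E)=\Per(E)$ and $P_0=\infty$ on functions that are not indicators.

Convergence of the algorithm does not tell us what the minimizers look like. The purpose of the model is to tell edges from smooth variation, so we ask: \emph{which contours does it draw on an image that has no jumps at all?}

We answer this question for a small window. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, let $\varepsilon=\sqrt{2\sigma}$ be the width of the window, and put
\begin{equation}\label{const}
c=\int_\R\frac{\varphi^2}{\Phi(1-\Phi)}\approx1.806,\qquad \beta=\frac{c\mu\varepsilon^3}{2\lambda},\qquad A=\sqrt\beta\,DI,\qquad b=\|A\|^2,
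\end{equation}
where $\|\cdot\|$ is the operator norm. If $b<1$ on $\Omega$, then in the limit a contour with unit normal $\nu$ costs $2\lambda\bar\gamma(x,\nu)$ per unit length, where
\begin{equation}\label{tension}
\bar\gamma(x,\nu)=\begin{cases}1-|A\nu|^2&\text{if }|A\nu|^2\ge2b-1,\\[2pt] 2\sqrt{(1-b)(b-|A\nu|^2)}&\text{otherwise}\end{cases}
\end{equation}
(Theorem~\ref{thm:weak}). The second value is attained by fine zigzags. In every region where $b>1$, minimizers have \emph{phantom contours}, whose total length is of order $1/\varepsilon$ (Theorem~\ref{thm:strong}).

Among earlier works, Brox and Cremers \cite{BC} relate local region models to the Mumford--Shah functional, and Lankton and Tannenbaum \cite{LT} study the effect of the window size experimentally. Energies that reward alignment of the normal with the image gradient, as the first line of \eqref{tension} does, were proposed as edge detectors by Kimmel and Bruckstein \cite{KB}. We are not aware of an earlier $\Gamma$-limit or threshold for \eqref{LIF}.

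The first line of \eqref{tension} is a computation for a straight contour. The difficulty is to show that no pattern on the scale of the window does better than lines and zigzags. We deduce this from a sharp inequality (Theorem~\ref{thm:ineq}). It involves the integrand in \eqref{const}, which is the Fisher information of a thresholded Gaussian sample and is central in one-bit estimation \cite{KD}. The closest inequalities are those of Ledoux \cite{Le} and Bakry--Ledoux \cite{BL}, which hold in every dimension, whereas ours does not. The recent sharp planar bounds for the fractional perimeter \cite{FI,LY} concern pair interactions, and our functional is not of that form.

Section~\ref{sec:frame} reduces the energy to a Fisher information. Section~\ref{sec:conv} proves the inequality and the convergence results. Section~\ref{sec:end} discusses what remains open.

\section{Variational framework}\label{sec:frame}

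All limits are taken under the following assumption.

\begin{assumption}\label{ass}
The image $I\in C^1(\Omega;\R^d)$ and the number $\beta>0$ are fixed, $\sigma\to0$, and $\tau/\sigma\to0$. The choice $\tau=0$ is allowed.
\end{assumption}

Write $g_\varepsilon=G_{\varepsilon^2/2}$ and $\delta=\sqrt{2\tau}$. We use the intermediate scale $\rho=\sqrt{\varepsilon\delta}+\varepsilon^2$, for which $\delta/\rho\to0$ and $\rho/\varepsilon\to0$. The letter $Z$ denotes a standard normal vector in $\R^2$. Constants $C$ and terms $o(1)$ never depend on $u$.

We eliminate $\theta$ and subtract the energy of the empty segmentation:
\[
\F(u)=\frac1{2\lambda}\Big(\min_\theta\mathcal E(u,\theta)-\min_\theta\mathcal E(0,\theta)\Big).
\]
The optimal $\theta_i$ is the local mean $g_\varepsilon*(u_iI)/g_\varepsilon*u_i$. With $v=g_\varepsilon*u$ and $U=u(x+\varepsilon Z)$, the decomposition of a variance into its parts within and between the phases gives
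\begin{equation}\label{reduced}
\F(u)=P_\tau(u)-\frac{\beta}{c\varepsilon^3}\int_\Omega\frac{\big|\E[(I(x+\varepsilon Z)-I(x))(U-v)]\big|^2}{v(1-v)}\,dx .
\end{equation}
Here and below $0/0=0$. Since $|U-v|\le U(1-v)+v(1-U)$, we have
\begin{equation}\label{absdev}
\E|U-v|\le2v(1-v).
\end{equation}
Also $\varepsilon\nabla v=\E[ZU]$. Among functions of $Z$ with values in $[0,1]$ and mean $v$, the indicator of a half-plane maximizes any given component of this vector. This gives the known bound (see \cite{BL})
\begin{equation}\label{grad}
\varepsilon|\nabla v|\le J(v),\qquad J=\varphi\circ\Phi^{-1}.
\end{equation}

One ICTM step chooses the optimal $\theta$ and then minimizes the linearization of $\mathcal E(\cdot,\theta)$ over $\mathcal U$, which is a thresholding. The next lemma uses the concavity argument of \cite{WZZ}.

\begin{lemma}\label{lem:exist}
The functional $\F$ attains its minimum on every closed $L^1$ ball of $\mathcal U$. If $\tau>0$, every $L^1$-local minimizer is an indicator function and a fixed point of the ICTM.
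\end{lemma}
\begin{proof}
By \eqref{absdev} and dominated convergence, the integral in \eqref{reduced} is weak-$*$ continuous in $u$. So is $P_\tau$ for $\tau>0$. For $\tau=0$ we use compactness and lower semicontinuity in $BV$.

Let $\tau>0$, let $u$ be a local minimizer, and let $\theta$ be optimal for $u$. Then $u$ locally minimizes the strictly concave function $\mathcal E(\cdot,\theta)$. Its derivative at $u$ towards any other element of $\mathcal U$ is therefore positive. So $u$ is the only minimizer of the linearization, and in particular an extreme point of $\mathcal U$.
\end{proof}

The following estimates are of a standard type; compare \cite{EO}.

\begin{lemma}\label{lem:per}
Let $u\in\mathcal U$ have $P_\tau(u)<\infty$, and put $\alpha(z)=\|u(\cdot+z)-u\|_1$. Then
\begin{gather*}
\alpha(z)\le C(|z|+\delta)P_\tau(u),\qquad \int_\Omega u(1-u)\le C\delta P_\tau(u),\\
\|\nabla g_\rho*u\|_1\le(1+C\delta/\rho)P_\tau(u).
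\end{gather*}
Moreover, $P_\tau(1_E)\le\Per(E)$.
\end{lemma}
\begin{proof}
The case $\tau=0$ is classical, so let $\tau>0$. From $|s-t|\le s(1-t)+t(1-s)$ we get
\begin{equation}\label{alpha}
\E\,\alpha(\delta Z)\le\sqrt{2/\pi}\,\delta P_\tau(u),
\end{equation}
with equality for indicators. For $u=1_E$ we have $\alpha(z)\le\int_{\partial^*E}|z\cdot\nu|$, and $\E|Z\cdot\nu|=\sqrt{2/\pi}$. This proves the last claim.

For $|z|\le\delta$, average $\alpha(z)\le\alpha(y)+\alpha(z-y)$ over $|y|\le\delta$ and use \eqref{alpha}. Subadditivity then gives the first estimate for all $z$. The second follows from $\int u(1-u)\le\int u\,g_\delta*(1-u)+\|g_\delta*u-u\|_1$. Finally, $f=g_\rho*u$ satisfies $\|D^2f\|_1\le\int|D^2g_\rho|\alpha\le CP_\tau(u)/\rho$ and
\[
\|z\cdot\nabla f\|_1\le\alpha(z)+\tfrac12|z|^2\|D^2f\|_1 .
\]
Put $z=\delta Z$ and take expectations.
\end{proof}

For a bounded measurable matrix field $B$, define
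\[
Q_B(u)=\frac\varepsilon c\int_\Omega\frac{|B\nabla v|^2}{v(1-v)}\,dx,\qquad v=g_\varepsilon*u .
\]
The integrand equals $|B\nabla v|^2/v+|B\nabla v|^2/(1-v)$, so it is jointly convex in $(v,\nabla v)$.

\begin{lemma}\label{lem:expand}
If $P_\tau(u)<\infty$, then $Q_A(u)\le CP_\tau(u)$ and
\[
|\F(u)-P_\tau(u)+Q_A(u)|\le o(1)P_\tau(u).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:per}, $\int_\Omega|U-v|\,dx\le C\varepsilon(1+|Z|)P_\tau(u)$. For any $\psi\ge0$, the Cauchy--Schwarz inequality and \eqref{absdev} thus give
\[
\int_\Omega\frac{(\E[\psi(Z)|U-v|])^2}{v(1-v)}\,dx\le C\varepsilon\,\E[\psi(Z)^2(1+|Z|)]\,P_\tau(u).
\]
The choice $\psi(z)=|z|$ proves the first claim. The expectation in \eqref{reduced} equals $\varepsilon^2DI\,\nabla v+R$, where $|R|\le\varepsilon\E[|Z|\omega(\varepsilon|Z|)|U-v|]$ and $\omega$ is a bounded modulus of continuity of $DI$. Hence $\int|R|^2/(v(1-v))\le o(\varepsilon^3)P_\tau(u)$. Expand the square and bound the cross term by Cauchy--Schwarz.
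\end{proof}

\section{Convergence results}\label{sec:conv}

We first prove the planar inequality. We then treat two cases separately: weak contrast, $\max b<1$, and strong contrast, $\max b>1$.

\subsection{A sharp inequality in the plane}

Let $\bar\Phi=1-\Phi$, and define
\[
\Psi(v)=\frac{J(v)^2}{v(1-v)},\qquad k=\frac{\varphi}{\Phi\bar\Phi},\qquad \eta=\varphi k=\Psi(\Phi),\qquad m=-\Psi''(\Phi)\varphi^2 .
\]
Thus $\Psi(1-v)=\Psi(v)$, the functions $k,\eta,m$ are even, and $c=\int\eta$. We use Sampford's theorem \cite{Sa} that $H=\varphi/\bar\Phi$ is convex and satisfies $0<H'<1$. Since $k(t)=H(t)+H(-t)$, it follows that $k'$ is increasing and $k'<1$. Put $\Lambda=\sqrt{\pi/2}=1/H(0)$.

\begin{lemma}\label{lem:m}
The function $\Psi$ is continuous and concave on $[0,1]$, with $\Psi(0)=\Psi(1)=0$. The function $m/c$ is the density of a symmetric random variable $T$, and
\begin{equation}\label{tails}
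\bar\Phi(t)\le\mathbb P(T>t)\le\Lambda\varphi(t)\qquad(t\ge0).
\end{equation}
\end{lemma}
\begin{proof}
Let $\ell=k'/k=(2\Phi-1)k-t$. Then $\eta'=(\ell-t)\eta$ and $\ell'=2\eta+\ell^2+t\ell-1$, so
\begin{equation}\label{m}
m=-\eta''-t\eta'=2\eta(1-\eta-\ell^2).
\end{equation}
Differentiating both sides verifies the classical identity
\[
\Phi(t)\bar\Phi(t)=\frac1\pi\int_0^1\frac{e^{-t^2(1+y^2)/2}}{1+y^2}\,dy .
\]
It shows that $\ell(t)/t$ is the mean of $y^2$ on $y>0$ for the weight $e^{-t^2y^2/2}\cdot\frac{1_{[0,1]}(y)}{1+y^2}$. Both factors are nonincreasing, so omitting either one can only increase this mean. With $\kappa=4/\pi-1$, we obtain
\begin{equation}\label{ell}
0\le\ell(t)\le\min\{\kappa t,1/t\}\qquad(t>0).
\end{equation}
Hence $\ell^2\le\kappa$ and $\eta\le\frac2\pi e^{-(1-\kappa)t^2/2}$. In particular $\eta+\ell^2\le6/\pi-1<1$, so $m>0$. This proves the claims about $\Psi$.

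The bound on $\eta$ gives $c<1.873$. Cauchy--Schwarz and $\int\Phi\bar\Phi=1/\sqrt\pi$ give $c\ge\sqrt\pi$. Thus $L=c\Lambda$ satisfies $2.22<L<2.35$. Integrating \eqref{m}, we find
\[
\int_t^\infty m=\varphi(t)\big(k'(t)+N(t)\big),\qquad N(t)=\frac1{\varphi(t)}\int_t^\infty k\varphi .
\]
At $t=0$ this equals $c/2$, so $m/c$ is a density. On $[0,\infty)$ the function $k$ increases and has Gaussian mean $c$. Therefore $\int_t^\infty k\varphi\ge c\bar\Phi(t)$, which gives the lower bound in \eqref{tails}.

The upper bound says that $k'+N\le L=N(0)$. By \eqref{ell}, $k(t)/t$ decreases. Hence $N\le k/t$ and $N'=tN-k\le0$. On $[0,0.8]$ we have $N'\le Lt-k(0)$ and $k'\le\kappa k(0.8)t$. As $k(0)>1.59$ and $k(0.8)<1.74$,
\[
k'+N\le L+t\,(0.48+0.94-1.59)\le L\qquad\text{on }[0,0.8].
\]
For larger $t$, integration by parts and $k'<1$ give $N\le1+1/\Phi-t\bar\Phi/\varphi$. Together with $k'=k\ell$, this yields the following bounds.
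\[
\begin{array}{c|cc|cc}
t&\Phi(t)&\varphi(t)&N(t)&k'(t)\\\hline
0.8&0.788145&0.289692&<1.69&\\
1.2&0.884930&0.194186&<1.42&<0.52\\
2&0.977250&0.053991&<1.19&<0.78
\end{array}
\]
Since $N$ decreases and $k'$ increases, $k'+N$ is at most $2.21$ on $[0.8,1.2]$, at most $2.20$ on $[1.2,2]$, and at most $2.19$ on $[2,\infty)$. All three numbers are below $L$.
\end{proof}

\begin{lemma}\label{lem:r}
Let $r:\R\to[0,\infty)$ be continuous, concave and decreasing on $(-\infty,t_0]$, and zero on $[t_0,\infty)$. If $X$ is a standard normal variable, then $\E\,r(T)\le(\E\,r(X)^2)^{1/2}$.
\end{lemma}
\begin{proof}
Let $F$ be the distribution function of $T$. On $(-\infty,t_0)$ the function $p=-r'$ is nonnegative and nondecreasing. With integrals taken over this interval, Fubini's theorem gives
\[
\E\,r(T)=\int pF,\qquad \E\,r(X)=\int p\Phi,\qquad \E[-Xr(X)]=\int p\varphi .
\]
If $t_0\le0$, then \eqref{tails} gives $\E\,r(T)\le\Lambda\E[-Xr(X)]\le\frac\Lambda{\sqrt2}(\E\,r(X)^2)^{1/2}$, and $\Lambda<\sqrt2$.

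Let $t_0>0$. The function $F-\Phi$ is odd, and it is nonpositive on $(0,\infty)$. Hence $\int_{-t_0}^{t_0}p(F-\Phi)\le0$. For $t<-t_0$ we have $F-\Phi\le\chi\varphi$, where $\chi=(\Lambda-\Phi/\varphi)1_{(-\infty,-t_0)}$ is nonnegative and nonincreasing. Chebyshev's inequality for oppositely monotone functions gives $\int p\chi\varphi\le y\int p\varphi$, where
\[
y=\frac{\int\chi\varphi}{\Phi(t_0)}=\frac{z(t_0)\bar\Phi(t_0)}{\Phi(t_0)},\qquad z(t)=\Lambda+t-H(t).
\]
So $\E\,r(T)\le\E[(1-yX)r(X)]$. By Cauchy--Schwarz, it suffices to show that $\E[(1-yX)^2;X<t_0]\le1$. With all functions evaluated at $t_0$, this expectation is at most
\[
\Phi+2y\varphi+y^2\Phi=\Phi+\frac{\bar\Phi}{\Phi}D,\qquad D=2z\varphi+z^2\bar\Phi .
\]
It remains to prove $D\le\Phi$ on $[0,\infty)$. There $z>0$, $0<z'\le1-H'(0)=1-2/\pi$, and $\bar\Phi\le\Lambda\varphi$. Hence
\[
D'/\varphi\le2z'+2\Lambda z'z-z^2\le2z'+\Lambda^2z'^2\le\pi/2-2/\pi<1 .
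\]
Since $D(0)=\pi/4-1/\pi<1/2$, the proof is complete.
\end{proof}

\begin{theorem}\label{thm:ineq}
For every $\varepsilon>0$ and every bounded set $E\subset\R^2$ of finite perimeter,
\begin{equation}\label{ineq}
\int\Psi(g_\varepsilon*1_E)\,dx\le c\,\varepsilon\Per(E).
\end{equation}
The same holds for sets $E\subset\Omega$. The constant $c$ is optimal.
\end{theorem}
\begin{proof}
In $\R^2$ we may take $\varepsilon=1$ by scaling. Write $v_E=g_1*1_E$ and $\mathcal P(E)=\int\Psi(v_E)$.

\emph{Step 1: reduction to simple polygons.} By approximation and Fatou's lemma, we may assume that $\partial E$ is a finite disjoint union of simple polygons. Then $E$ is the symmetric difference of their interiors. The quantity $n_E=\min\{v_E,1-v_E\}$ satisfies $n_{E\triangle E'}\le n_E+n_{E'}$. Moreover, $\Psi(v_E)=\Psi(n_E)$, and $s\mapsto\Psi(\min\{s,\frac12\})$ is nondecreasing and subadditive. Hence $\mathcal P(E\triangle E')\le\mathcal P(E)+\mathcal P(E')$, and it suffices to treat one simple polygon.

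\emph{Step 2: reduction to convex polygons.} Suppose that $E$ is not convex. Take a pocket $D$, that is, a component of the interior of $\operatorname{conv}(E)\setminus E$. It is bounded by an arc of $\partial E$ and by a segment $[x_1,x_2]$ on the boundary of a half-plane $\Pi\supset E\cup D$. Put $x^*=x_1+x_2-x$ and $E'=E\cup D\cup D^*$. Up to a null set, $E'$ is a simple polygon with larger area and the same edge vectors in a different order. There are finitely many orders, so repeating this \emph{flipturn} ends at a convex polygon with the same perimeter. This termination argument is due to Joss and Shannon; see \cite{Ai}.

We claim that $\mathcal P(E')\ge\mathcal P(E)$. Fix $x$, and put $a=v_E(x)$, $a'=v_E(x^*)$ and $s=v_D(x)+v_D(x^*)$. Then $v_{E'}(x)=a+s$ and $v_{E'}(x^*)=a'+s$, while
\[
a+a'+s\le v_\Pi(x)+v_\Pi(x^*)=1 .
\]
The concave function $t\mapsto\Psi(a+t)+\Psi(a'+t)$ has equal values at $t=0$ and $t=1-a-a'$, by the symmetry of $\Psi$. Its value at $s$ is therefore at least its value at $0$. Integration in $x$ proves the claim.

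\emph{Step 3: level sets for a convex body $K$.} Let $s_K=\Phi^{-1}(v_K)$ and $K^t=\{s_K>t\}$. We claim that
\begin{equation}\label{levels}
\int_\R m(t)\Per(K^t)\,dt\le c\Per(K).
\end{equation}
Ehrhard's inequality \cite{Eh} states that $\Phi^{-1}$ of the standard Gaussian measure is concave under Minkowski convex combinations of convex sets. For weights $\alpha_j\ge0$ with sum one, it gives
\[
s_{\sum\alpha_jK_j}\Big(\sum\alpha_jx_j\Big)\ge\sum\alpha_js_{K_j}(x_j).
\]
In particular $s_K$ is concave and $K^t$ is convex. Let $M_n$ be the Minkowski mean of the $n$ rotations of a set by multiples of $2\pi/n$. The last inequality shows that $M_n(K^t)\subset(M_nK)^t$.

By Cauchy's formula, $M_n$ preserves the perimeter of planar convex sets, and $M_nK$ converges to the centered disc of radius $\Per(K)/2\pi$. Fix a larger radius $R$. For large $n$ we have $M_nK\subset B_R$, and so
\[
\Per(K^t)\le\Per(B_R^t)=2\pi r(t),
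\]
where $r(t)$ is the radius of $B_R^t$, or zero if this set is empty. The function $s_{B_R}$ is radial, concave and strictly decreasing in $|x|$. Thus Lemma~\ref{lem:r} applies to $r$, with $t_0=s_{B_R}(0)$. By the layer cake formula, $\pi\E\,r(X)^2=\int v_{B_R}=\pi R^2$. The left side of \eqref{levels} is therefore at most $2\pi c\,\E\,r(T)\le2\pi cR$. Letting $R$ decrease proves \eqref{levels}.

\emph{Step 4: the heat flow.} Let $\Psi_n$ solve $-\Psi_n''=\min\{-\Psi'',n\}$ with $\Psi_n(0)=\Psi_n(1)=0$. Then $\Psi_n$ is Lipschitz and increases to $\Psi$. The function $v=g_s*1_K$ satisfies $\partial_sv=s\Delta v$. By \eqref{grad} and the coarea formula,
\begin{align*}
\frac d{ds}\int\Psi_n(v)=-s\int\Psi_n''(v)|\nabla v|^2&\le-\int\Psi''(v)J(v)|\nabla v|\\
&=\int_\R m(t)\Per\{v>\Phi(t)\}\,dt .
\end{align*}
This is at most $c\Per(K)$, by \eqref{levels} applied to $K/s$. Also $\int\Psi_n(v)\to0$ as $s\to0$. Integrating over $0<s<1$ and letting $n\to\infty$ proves \eqref{ineq} in $\R^2$.

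For $E\subset\Omega$, apply \eqref{ineq} to the part of its periodic extension in $[0,n]^2$, divide by $n^2$, and let $n\to\infty$. Large squares show that $c$ cannot be lowered.
\end{proof}

The theorem has no dimension-free analogue. Take the ball of radius $n/h$ in $\R^n$ and let $n\to\infty$. At signed distance $s$ from its boundary, $g_1*1_E\to\Phi(-s-h/2)$, and the relative area of the sphere tends to $e^{hs}$. By Fatou's lemma, the lower limit of $\mathcal P(E)/\Per(E)$ is at least $\int\eta(s+h/2)e^{hs}ds=\E\,k(X+h)\ge h$, and $h$ is arbitrary.

We now convert \eqref{ineq} into a bound that keeps track of directions. The change of variable is in the spirit of the Modica--Mortola argument \cite{Mo}. Let
\[
W(s)=\frac1c\int_0^s\frac{J(y)}{y(1-y)}\,dy,\qquad\text{so that}\quad W(0)=0,\quad W(1)=1.
\]
Put $\varepsilon'=\sqrt{\varepsilon^2-\rho^2}$. For $u\in\mathcal U$ and $0<a<1$, define
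\[
E_a=\{g_\rho*u>a\},\qquad v_a=g_{\varepsilon'}*1_{E_a},\qquad w_a=W(v_a).
\]

\begin{proposition}\label{prop:lower}
Let $\gamma(x,\xi)=|\xi|-|A(x)\xi|^2/|\xi|$, and let $P_\tau(u)<\infty$. Then
\begin{align}
Q_B(u)&\le(1+o(1))\sup\|B\|^2\,P_\tau(u)\quad\text{for every }B,\label{QP}\\
\F(u)&\ge\int_0^1\!\!\int_\Omega\gamma(x,\nabla w_a)\,dx\,da-o(1)P_\tau(u).\label{lower}
\end{align}
\end{proposition}
\begin{proof}
By \eqref{grad}, $|\nabla w_a|\le\Psi(v_a)/(c\varepsilon')$. Theorem~\ref{thm:ineq}, the coarea formula and Lemma~\ref{lem:per} give
\[
\int_0^1\|\nabla w_a\|_1\,da\le\int_0^1\Per(E_a)\,da=\|\nabla g_\rho*u\|_1\le(1+o(1))P_\tau(u).
\]
Next, $g_\varepsilon*u=\int_0^1v_a\,da$. Convexity and a second use of \eqref{grad} give
\[
Q_B(u)\le\frac\varepsilon c\int_0^1\!\!\int_\Omega\frac{|B\nabla v_a|^2}{v_a(1-v_a)}\le\frac\varepsilon{\varepsilon'}\int_0^1\!\!\int_\Omega\frac{|B\nabla w_a|^2}{|\nabla w_a|}.
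\]
Since $\varepsilon/\varepsilon'\to1$, these two estimates and Lemma~\ref{lem:expand} prove both claims.
\end{proof}

\subsection{Convergence analysis for the weak contrast case}

Define
\[
\F_0(1_E)=\int_{\partial^*E}\bar\gamma(x,\nu_E)\,d\mathcal H^1
\]
for sets of finite perimeter, and $\F_0=\infty$ elsewhere on $\mathcal U$.

\begin{theorem}\label{thm:weak}
Let Assumption~\ref{ass} hold, and let $\max b<1$. Then every sequence along which $\F$ is bounded above is precompact in $L^1$, and $\F$ $\Gamma$-converges to $\F_0$ in $L^1$.
\end{theorem}
\begin{proof}
\emph{Step 1: the surface tension.} Extend $\bar\gamma(x,\cdot)$ one-homogeneously. Fix $x$, and let $b\ge b'$ be the eigenvalues of $A^TA$. Put $p=1-b>0$ and $q=b-b'$. If $\nu$ makes an angle $\vartheta$ with the top eigenvector, then
\[
\gamma=p+q\sin^2\vartheta,\qquad \bar\gamma=\gamma-\big(\sqrt q\,|\sin\vartheta|-\sqrt p\big)_+^2 .
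\]
So $p\le\bar\gamma\le\gamma$, and $\bar\gamma$ is $C^1$ in $\vartheta$. Where $q\sin^2\vartheta\le p$, we have $\gamma+\gamma_{\vartheta\vartheta}=p-q\sin^2\vartheta+2q\cos^2\vartheta\ge0$. On each remaining sector, $\bar\gamma=2\sqrt{pq}\,|\sin\vartheta|$ is linear in $\nu$. Hence $\bar\gamma(x,\cdot)$ is convex. It is jointly continuous by \eqref{tension}.

\emph{Step 2: compactness.} Lemma~\ref{lem:expand} and \eqref{QP} give
\begin{equation}\label{coercive}
\F(u)\ge(1-\max b-o(1))P_\tau(u).
\end{equation}
So a bound on $\F(u_\sigma)$ bounds $P_\tau(u_\sigma)$. By Lemma~\ref{lem:per}, $g_\rho*u_\sigma$ is bounded in $BV$, $\|g_\rho*u_\sigma-u_\sigma\|_1\to0$, and $\int u_\sigma(1-u_\sigma)\to0$. The sequence is therefore precompact, and its limit points are indicators of sets of finite perimeter.

\emph{Step 3: lower bound.} Let $u_\sigma\to1_E$ with $\F(u_\sigma)$ bounded. Then
\[
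\int_0^1\|1_{E_a}-1_E\|_1\,da=\|g_\rho*u_\sigma-1_E\|_1\to0 .
\]
Thus $v_a$ and $w_a$ converge to $1_E$ in $L^1(\Omega\times(0,1))$, and $w=\int_0^1w_a\,da$ converges to $1_E$ in $L^1(\Omega)$. By \eqref{lower} and Jensen's inequality,
\[
\F(u_\sigma)\ge\int_\Omega\bar\gamma(x,\nabla w)\,dx-o(1).
\]
Reshetnyak's lower semicontinuity theorem \cite[Theorem 2.38]{AFP} now gives $\liminf\F(u_\sigma)\ge\F_0(1_E)$.

\emph{Step 4: upper bound.} Let $E$ be polygonal. At an interior point $x$ of an edge with inner normal $\nu$, we have $v(x+\varepsilon t\nu)\to\Phi(t)$ and $\varepsilon\nabla v(x+\varepsilon t\nu)\to\varphi(t)\nu$. Apply Fatou's lemma on disjoint thin rectangles along the edges. This gives $\liminf Q_A(1_E)\ge\int_{\partial E}|A\nu|^2$. By Lemmas~\ref{lem:per} and~\ref{lem:expand},
\[
\limsup\F(1_E)\le\int_{\partial E}\gamma(x,\nu)\,d\mathcal H^1 .
\]

Now cut each edge into $n$ equal segments, and consider one with midpoint $x$ and normal $\nu$. If $\bar\gamma(x,\nu)<\gamma(x,\nu)$, write $\nu=\alpha_+\nu_++\alpha_-\nu_-$ with $\alpha_\pm\ge0$, where the unit vectors $\nu_\pm$ bound the sector of $\nu$ from Step 1. Then
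\[
\bar\gamma(x,\nu)=\alpha_+\gamma(x,\nu_+)+\alpha_-\gamma(x,\nu_-),\qquad \alpha_++\alpha_-\le(1-\max b)^{-1}.
\]
Replace the segment by two segments with normals $\nu_\pm$, by taking the symmetric difference of $E$ with a triangle. As $n\to\infty$, the resulting sets $E^n$ converge to $E$, and $\limsup\int_{\partial E^n}\gamma\le\F_0(1_E)$.

The upper $\Gamma$-limit is lower semicontinuous, so it is at most $\F_0$ on polygonal sets. These approximate any set of finite perimeter in $L^1$ and in perimeter. Reshetnyak's continuity theorem \cite[Theorem 2.39]{AFP} completes the proof.
\end{proof}

\subsection{Convergence analysis for the strong contrast case}

Below, a square means a closed square in $\Omega$ of side less than $1/2$, with any orientation.

\begin{theorem}\label{thm:strong}
Let Assumption~\ref{ass} hold. Let $u=u_\sigma$ be global minimizers of $\F$, let $v=g_\varepsilon*u$, and let $S$ be a fixed square.
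\begin{itemize}
\item[(i)] If $b<1$ on $S$, then $P_\tau(u1_S)=o(1/\varepsilon)$.
\item[(ii)] If $b>1$ at some point of $S$, then for small $\sigma$ both $P_\tau(u1_S)$ and $\int_S|\nabla v|$ lie between two positive multiples of $1/\varepsilon$.
\item[(iii)] If $d=1$, then $\int_\Omega|\nabla^\perp I\cdot\nabla v|=o(1/\varepsilon)$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $\simeq$ for equality up to $o(1/\varepsilon)$, and put $\mathcal G=P_\tau-Q_A$.

\emph{Step 1: localization.} The integrand of $c\varepsilon Q_B$ is $q(B,v,\varepsilon\nabla v)$, where $q(B,v,\xi)=|B\xi|^2/(v(1-v))$. On the compact set $\{\|B\|\le C,\ |\xi|\le J(v)\}$ we have $q\le\|B\|^2\Psi(v)$. Hence $q$ is bounded and uniformly continuous there. In particular $Q_A\le C/\varepsilon$. Since $\F(u)\le0$, Lemma~\ref{lem:expand} gives $P_\tau(u)\le C/\varepsilon$.

Changing a function $f\in\mathcal U$ at distance much larger than $\varepsilon$ from $x$ changes $g_\varepsilon*f(x)$ and $\varepsilon\nabla g_\varepsilon*f(x)$ by $o(1)$. Therefore, uniformly in $f$,
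\begin{equation}\label{local}
Q_B(f1_S)\simeq Q_{B1_S}(f1_S)\simeq Q_{B1_S}(f),
\end{equation}
and the same holds for $S^c$. If $P_\tau(f)<\infty$, we also have
\[
0\le P_\tau(f1_S)+P_\tau(f1_{S^c})-P_\tau(f)\le2\Per(S).
\]
This is classical for $\tau=0$. For $\tau>0$, the middle expression equals $2\sqrt{\pi/\tau}\int f1_S\,G_\tau*(f1_{S^c})\le2P_\tau(1_S)$. Thus $\mathcal G(f)\simeq\mathcal G(f1_S)+\mathcal G(f1_{S^c})$.

Let $u'=u1_S$. For any $\tilde u\in\mathcal U$ that vanishes outside $S$, comparison of $u$ with $\tilde u+u1_{S^c}$ gives
\begin{equation}\label{compare}
\mathcal G(u')\le\mathcal G(\tilde u)+o(1)\big(P_\tau(\tilde u)+1/\varepsilon\big).
\end{equation}
The choice $\tilde u=0$ gives $P_\tau(u')\le Q_{A1_S}(u')+o(1/\varepsilon)$. With \eqref{QP}, this proves (i). For every square it also gives
\begin{equation}\label{area}
\varepsilon P_\tau(u')\le C|S|+o(1).
\end{equation}

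\emph{Step 2: proof of (ii).} Choose a unit vector $e$ and a square $S'\subset S$, with a side parallel to $e$, on which $|Ae|^2\ge b_0>1$. Let $\tilde u$ be the indicator of stripes in $S'$ normal to $e$, with widths and gaps equal to $M\varepsilon$. By Lemma~\ref{lem:per} and \eqref{local},
\[
\varepsilon\mathcal G(\tilde u)\le\frac{|S'|}M(1-b_0j_M)+o(1),\qquad j_M=\frac1c\int_{-M/2}^{M/2}\frac{V'^2}{V(1-V)} .
\]
Here $V$ is the convolution of $\varphi$ with the indicator of $[0,M]+2M\mathbb Z$. As $M\to\infty$, we have $V\to\Phi$ and $V'\to\varphi$, so $\liminf j_M\ge1$ by Fatou's lemma. Fix $M$ with $b_0j_M>1$.

By \eqref{compare} and \eqref{local}, both $\varepsilon Q_A(u')$ and $\varepsilon Q_{A1_S}(u)$ stay above a positive constant. The lower bound for $P_\tau(u')$ follows from Lemma~\ref{lem:expand}. The lower bound for $\int_S|\nabla v|$ follows because $q\le\zeta+C_\zeta|\xi|$ for every $\zeta>0$. The upper bounds are \eqref{area} and \eqref{grad}.

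\emph{Step 3: proof of (iii).} Take a square of side $h$ with a side orthogonal to $\nabla I$ at its center $x_0$. Use coordinates in which $S=[0,h]^2$ and $\partial_2I(x_0)=0$, and put $A_0=A(x_0)$. Let $\omega(h)$ denote quantities that tend to zero with $h$, uniformly in $x_0$. For functions vanishing outside $S$, replacing $A$ by $A_0$ changes $\varepsilon Q_A$ by at most $\omega(h)h^2+o(1)$.

Let $f=g_\rho*u'$. For $(y,a)\in(0,h)\times(0,1)$, consider the stripes
\[
\tilde u_{y,a}(x)=1_S(x)\,1_{\{f(x_1,y)>a\}} .
\]
By the one-dimensional coarea formula, the mean of $P_\tau(\tilde u_{y,a})$ over $(y,a)$ is at most $\|\partial_1f\|_1+4h$.

The functional $Q_{A_0}$ involves only $\partial_1v$. Let $Q^1$ be the corresponding functional for functions of $x_1\in\R$. As in \eqref{local}, $Q_{A_0}(\tilde u_{y,a})\simeq h\,Q^1(\tilde u_{y,a}(\cdot,y))$. Apply Jensen's inequality first to the mean over $a$, and then to the Gaussian convolution in $x_2$. Up to $o(1/\varepsilon)$, the mean of $Q_{A_0}(\tilde u_{y,a})$ is at least
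\[
\int_0^hQ^1\big((f1_S)(\cdot,y)\big)\,dy\ge Q_{A_0}(f1_S)-o(1/\varepsilon).
\]
Moreover $Q_{A_0}(f1_S)\simeq Q_{A_0}(u')$, by \eqref{local}, the uniform continuity of $q$, and $\rho=o(\varepsilon)$.

Now average \eqref{compare} over $(y,a)$ and use Lemma~\ref{lem:per}. We obtain
\[
\varepsilon\|\nabla f\|_1\le\varepsilon P_\tau(u')+o(1)\le\varepsilon\|\partial_1f\|_1+\omega(h)h^2+o(1).
\]
By Cauchy--Schwarz, $\|\partial_2f\|_1^2\le2\|\nabla f\|_1(\|\nabla f\|_1-\|\partial_1f\|_1)$. With \eqref{area}, this gives $\varepsilon\|\partial_2f\|_1\le\omega(h)h^2+o(1)$. The same bound holds for $g_\varepsilon*u'=g_{\varepsilon'}*f$, and hence for $\varepsilon\int_S|\partial_2v|$. Since $\nabla I$ is uniformly continuous and $\varepsilon|\nabla v|\le1$,
\[
\varepsilon\int_S|\nabla^\perp I\cdot\nabla v|\le\omega(h)|S|+o(1).
\]
By Vitali's covering theorem, finitely many disjoint squares of this kind, of arbitrarily small side, cover $\Omega$ up to a set of arbitrarily small measure. Summing over them, and using $\varepsilon|\nabla v|\le1$ on the remainder, proves (iii).
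\end{proof}

\subsection{Interpretation for the ICTM}

At weak contrast, nontrivial segmentations can arise only as local minimizers. We obtain them by the argument of Kohn and Sternberg \cite{KS}.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold, and let $\max b<1$. For small $\sigma$, the only global minimizers of $\F$ are the constants $0$ and $1$.

Suppose that $\F_0(1_E)<\F_0(u)$ whenever $0<\|u-1_E\|_1\le r$, for some $r>0$. Then $\F$ has local minimizers $u_\sigma\to1_E$. If $\tau>0$, they are fixed points of the ICTM.
\end{corollary}
\begin{proof}
The first claim follows from \eqref{coercive}. For the second, let $u_\sigma$ minimize $\F$ on the closed ball of radius $r$ about $1_E$. Theorem~\ref{thm:weak} gives $u_\sigma\to1_E$. So $u_\sigma$ is eventually interior to the ball, and Lemma~\ref{lem:exist} applies.
\end{proof}

For example, let $I$ depend only on $x_1$, and let $|I'|$ have strict local maxima at $a_1\ne a_2$. The strip $E$ between them satisfies the hypothesis. To see this, put $e_0=\F_0(1_E)=\sum_i(1-b(a_i))$, recall that $\bar\gamma\ge1-b$, and fix a small $\zeta>0$. A horizontal slice of $u$ within $L^1$ distance $\zeta$ of the slice of $E$ jumps near both $a_i$. It therefore costs at least $e_0$, with equality only if the two slices agree. If a positive measure of slices is farther away, then $|D_2u|(\Omega)\ge\zeta-r$, and for small $r$
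\[
\F_0(u)^2\ge e_0^2(1-r/\zeta)^2+(1-\max b)^2(\zeta-r)^2>e_0^2 .
\]
So the ICTM has fixed points that converge to the strip bounded by these two maxima of the gradient.

\subsection{Summary of the convergence results}

For a gray image, $b=c\mu\varepsilon^3|\nabla I|^2/(2\lambda)$, and there are three regimes.
\begin{itemize}
\item[1.] If $\max b\le1/2$, the region based model becomes the edge based functional $\int_{\partial^*E}\big(1-\beta(\partial_\nu I)^2\big)$.
\item[2.] If $1/2<\max b<1$, the limit is still a perimeter. Where $b>1/2$, a contour that crosses the level lines of $I$ at an angle larger than $\arcsin\sqrt{(1-b)/b}$ is beaten by a zigzag at that angle. No other microstructure does better.
\item[3.] If $\max b>1$, minimizers have contours of length of order $1/\varepsilon$ in every open part of $\{b>1\}$. These contours are asymptotically parallel to the level lines of $I$.
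\end{itemize}

\section{Conclusion and discussions}\label{sec:end}

For a small window, the global minimizers of the LIF model ignore smooth variation when $c\mu(2\sigma)^{3/2}\max\|DI\|^2<2\lambda$. They draw phantom contours when this inequality is reversed. Below the threshold, the limit energy is given exactly by \eqref{tension}.

Our results concern the continuum energy and $C^1$ images, and we do not identify the $\Gamma$-limit at $\max b=1$. We also assumed $\tau/\sigma\to0$, whereas $\tau$ and $\sigma$ are comparable in the experiments of \cite{WZZ}. The proof of Theorem~\ref{thm:strong}(ii) uses only $\tau=O(\sigma)$, so phantom contours appear for $b>1$ in that regime as well. It remains open for which fixed ratios $\tau/\sigma$ the threshold and the surface tension are unchanged. We also do not know whether the phantom contours on a linear ramp are equally spaced.

\end{document}
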